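# Exact rates in the strong law of large numbers under non causal weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a two-series test for the strong law $S_n/b_n\to0$, with $b_n/\sqrt n$ nondecreasing, for centered stationary $\kappa$-weakly dependent sequences with finite variance. If $b_n/n^\beta$ is nonincreasing for some $\beta<1$, the test is also necessary for the law to hold throughout the class. When $\sum\kappa(r)<\infty$ we prove Strassen's strong invariance principle, and hence the law of the iterated logarithm. The same holds under $\lambda$-dependence if a moment of order $b>2$ exists and $\sum\lambda(r)^{(b-2)/(b-1)}<\infty$; the resulting polynomial decay threshold is sharp. Under polynomial dependence and local moment conditions we also find the exact pointwise almost sure rate of kernel density and regression estimators with power bandwidths.

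*AMS Subject Classifications:* 60F15, 60F17, 60G10, 62G07.

*Key words and phrases:* weak dependence, strong law of large numbers, law of the iterated logarithm, kernel estimators.

## 1. Introduction

A classical route to rates in the strong law starts from a moment bound, turns it into a maximal inequality by the theorem of Móricz [16], and ends with the criterion of Fazekas and Klesov [9]. Doukhan, Klesov and Lang [6] take this route for weakly dependent sequences in the sense of Doukhan and Louhichi [7]. Their Theorems 3 and 5 give
$$S_n=o(\sqrt n\,\ln^\varepsilon n)\quad\text{a.s. for every }\varepsilon>1/p .$$
Here $p\ge4$ is even, a moment of order $b>p$ is assumed, and $\kappa(r)$ or $\lambda(r)$ decays polynomially with exponent at least $\frac p2\frac{b-2}{b-p}$ or $\frac p2\frac{b-1}{b-p}$ respectively. Their Theorem 6 has the same logarithmic factor for kernel estimators. Values of $p$ near 2 are accessible through Doukhan and Wintenberger [8], whose moment bound and weak invariance principle need exponents above $2+\frac1{b-2}$ and $4+\frac2{b-2}$. Other maximal inequalities are given in [15].

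Strong invariance principles are known under different kinds of dependence. Rio [18] treats strong mixing and Dedecker and Prieur [5] treat $\tau$-dependence; both notions allow a coupling with the whole past. Bulinski and Shashkin [4] assume exponential decay in a covariance inequality involving only the size of the smaller of two groups of variables. The non causal conditions involve the sizes of both groups and supply no such coupling.

We work with the covariance inequality directly. Theorem 1 determines the regular normalizations that are valid for all centered stationary $\kappa$-dependent sequences with finite variance, whatever the decay of $\kappa$. Theorem 2 replaces $\sqrt n\ln^\varepsilon n$ by the exact rate $\sigma\sqrt{2n\ln\ln n}$, assuming only two moments and $\sum\kappa(r)<\infty$. It contains Rio's theorem. Under $\lambda$-dependence with $b>2$ moments it applies to every decay exponent above $\frac{b-1}{b-2}$, and the conclusion can fail at this exponent. Theorem 3 gives the law of the iterated logarithm for kernel estimators under explicit polynomial dependence conditions. We make no claim under the bare moment hypotheses of [6], or for its causal coefficient $\gamma$.

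## 2. Basic results

**Notation.** Stationary means strictly stationary, and $[z]_A=(z\wedge A)\vee(-A)$. Let $F=f(X_t,\,t\in I)$ with $I$ finite and $|f(x)-f(x')|\le\sum_tL_t|x_t-x_t'|$. We put $L(F)=\sum_tL_t$. Two such variables $F,G$, with index sets $I,I'$, are *$r$-separated* if $\min I'-\max I\ge r\ge1$.

The sequence $(X_t)$ is $\lambda$-weakly dependent if
$$|\mathrm{Cov}(F,G)|\le\big(L(F)+L(G)+L(F)L(G)\big)\lambda(r)$$
for all $r$-separated $F,G$ bounded by 1. It is $\eta$-weakly dependent if this holds without the product term, and $\kappa$-weakly dependent if
$$|\mathrm{Cov}(F,G)|\le L(F)L(G)\kappa(r).\tag{1}$$
All coefficients are nonincreasing and tend to zero. By scaling and truncation, (1) extends to unbounded $F,G$ when $\mathbb EX_0^2<\infty$.

The definitions in [6, 8] have $u\,\mathrm{Lip}f$ in place of $L(F)$, for indices $i_1\le\dots\le i_u$. The two forms are equivalent because indices may be repeated. Indeed, repeat the index $t$ exactly $\lfloor mL_t\rfloor+1$ times and replace $x_t$ by the average of its copies. Then $u\,\mathrm{Lip}f\le L(F)+|I|/m$, and $m$ is arbitrary.

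In this section $(X_t)$ is real, centered, stationary, square integrable, and satisfies (1). Constants $c,C$ are absolute unless they carry a parameter as a subscript.

**Lemma 1.** *Let $\xi_1,\dots,\xi_k$ be successively $q$-separated. Let $T$ be their sum, let $T^*$ be the sum of independent copies of them, and put $\Delta=(\sum_lL(\xi_l))^2\kappa(q)$. Then, for $t\in\mathbb R$ and $\delta>0$:*

(a) $|\mathbb Ee^{itT}-\mathbb Ee^{itT^*}|\le2t^2\Delta$;

(b) $\mathbb P(|T|>3\delta)\le\mathbb P(|T^*|>\delta)+C_\delta\Delta$;

(c) *if $\sum_l\|\xi_l\|_\infty\le A$, there is a coupling with $\mathbb P(|T-T^*|>2\delta)\le C_{\delta,A}\Delta$.*

**Proof.** For (a), split off one factor at a time and apply (1) to real and imaginary parts. Next add to $T$ and $T^*$ an independent variable with a smooth density supported in $[-\delta,\delta]$. By (a) and Fourier inversion, the resulting densities differ uniformly by at most $C_\delta\Delta$. Integration over $[-2\delta,2\delta]$ gives (b), and a maximal coupling of the smoothed variables gives (c). ∎

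Write $S(I)=\sum_{t\in I}X_t$ and $S_n=S([1,n])$. For an interval $I$, let $D(I)$ be the maximum of $|S(I')|$ over its subintervals. Then $D$ is monotone and subadditive, and $L(D(I))\le|I|$. Put
$$M_j=2^{-j/2}D([1,2^j]),\qquad \pi_j(y)=\mathbb E(M_j-y)_+,\qquad H_j(y)=\mathbb E(M_j-y)_+^2,$$
$$\Pi_j(y)=\sum_{i=0}^j2^{(i-j)/2}\pi_i(y),\qquad \epsilon_j=2^{-j}\sum_{r=1}^{2^j}r\kappa(r).$$
The weights in $\Pi_j$ sum to less than 4. Since $H_j'=-2\pi_j$,
$$H_j(y+w)\le H_j(y)-2w\,\pi_j(y+w),\qquad w\ge0.\tag{2}$$

Our starting point is a dyadic recursion. Dyadic induction for moments is used in [4, 8], and the product of two tails below is in the spirit of Hoffmann-Jørgensen [13].

**Lemma 2.** *For $j\ge0$ and $y>0$,*
$$H_{j+1}(y)\le H_j(\sqrt2\,y)+21\max_{s,t\ge0,\ s+t=4y/3}\Pi_j(s)\Pi_j(t)+C\epsilon_j.\tag{3}$$

**Proof.** Let $U=2^{-j/2}D([1,2^j])$ and $U'=2^{-j/2}D([1-2^j,0])$. Subadditivity and two integrations give
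$$H_{j+1}(y)\le\tfrac12\mathbb E(U+U'-\sqrt2y)_+^2=H_j(\sqrt2y)+\mathbb E\int_0^U\!\!\int_0^{U'}\mathbb 1_{\{u+v>\sqrt2y\}}\,dv\,du .$$
Put $s_l=ly/15$ and $t_l=(20-l)y/15$ for $0\le l\le20$. As $\sqrt2/1.01>21/15$, the 21 quadrants $\{u\ge1.01s_l,\ v\ge1.01t_l\}$ cover $\{u,v\ge0:\ u+v>\sqrt2y\}$. It therefore suffices to prove that
$$\mathbb E(U-1.01s)_+(U'-1.01t)_+\le\Pi_j(s)\Pi_j(t)+C\epsilon_j,\qquad s,t\ge0.\tag{4}$$

Let $j'=(j-16)_+$. Cut $[1,2^j]$ into the pieces $P_i=[2^i,2^{i+1})$, $0\le i<j'$, with weights $w_i=2^{(i-j)/2}$, and $P_{j'}=[2^{j'},2^j]$, with weight $w_{j'}=1$. Since $\sum w_i\le1.01$,
$$(U-1.01s)_+\le\sum_{i\le j'}\big(2^{-j/2}D(P_i)-w_is\big)_+ .$$
The right side has mean at most $\Pi_j(s)$. Bound $(U'-1.01t)_+$ in the same way, using the pieces $1-P_l$. We have $|P_i|\le2^{16+i}$, and the distance between $1-P_l$ and $P_i$ is at least $2^{i\vee l}$. By (1), the covariance of the two majorants is at most
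$$C2^{-j}\sum_{i,l\le j}2^{i+l}\kappa(2^{i\vee l})\le C2^{-j}\sum_{i\le j}4^i\kappa(2^i)\le C\epsilon_j .$$
This proves (4). ∎

Fix a horizon $J\le\infty$ and a finite positive number
$$V\ge\mathbb EX_0^2+\sum_{r\le2^J}\kappa(r).$$
For the rest of this section, $0\le j\le J$. Note that $\sum_j\epsilon_j\le2V$ and $\sum_j2^j\kappa(2^j)\le2V$. Also $\mathbb ES(I)^2\le2V|I|$ for every finite set $I$ of diameter at most $2^J$.

**Proposition 1.** *We have $\mathbb EM_j^2\le CV$. Moreover, for $i\le j$ and $y>0$,*
$$H_j(y)\le H_i(2^{(j-i)/2}y)+CV^{3/2}/y+C\sum_{i\le l<j}\epsilon_l.\tag{5}$$

**Proof.** We may take $J$ finite. Let $B=\max_j\|M_j\|_2$, which we may assume positive. Then $\pi_j(s)\le\min(B,B^2/s)$, so the middle term of (3) is at most $CB^3/y$. Iteration gives (5) with $B^3$ in place of $V^{3/2}$. In particular, $H_j(KB)\le CV+CB^2/K$ for every $K>0$.

For $j\ge m$, cut $[1,2^j]$ into $2^m$ equal intervals $I_l$. Then
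$$D([1,2^j])\le\sum_l|S(I_l)|+2\max_lD(I_l).$$
Consequently
$$\|M_j\|_2\le2^{m/2}\sqrt{2V}+2^{1-m/2}KB+2H_{j-m}(KB)^{1/2}.$$
For $j<m$ we have $\|M_j\|_2\le2^{m/2}\sqrt V$. Thus
$$B\le C_m\sqrt V+(2^{1-m/2}K+CK^{-1/2})B.$$
Choose $K$, and then $m$, so that the last bracket is at most $1/2$. ∎

Call the setting *normalized* if $V=c_0$, where the absolute constant $c_0\le1$ is so small that Proposition 1 gives $\mathbb EM_j^2\le1$. This can always be arranged by scaling.

The next result is the key step. The tails of $M_j$ decay faster than exponentially, up to errors that are summable over the scales.

**Proposition 2.** *In the normalized setting, $\pi_j(y)\le g(y)+\beta_j$ for all $y\ge0$. Here $\beta_j\ge0$, $\sum_j\beta_j\le C$, and $g$ is a fixed continuous nonincreasing function with $g(y)\le Ce^{-cy^{3/2}}$.*

**Proof.** Let $\varphi(u)=\exp(3^{3/2}-u_+^{3/2})$. For a constant $w\ge1$ to be chosen, put
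$$g(z)=\varphi(z/w-1),\qquad G(y)=2w\varphi(y/w),$$
$$\beta_j=\sup_{z\ge0}\big(\pi_j(z)-g(z)\big),\qquad \Psi_j=\sup_{y\ge3w}\big(H_j(y)-G(y)\big).$$
Both suprema are nonnegative, as is seen by letting the argument tend to infinity. Also $\beta_j\le1$ and $\Psi_0\le1$. We claim that
$$H_j(y+w)\le\Psi_j+G(y)-2w\beta_j,\qquad y\ge3w.\tag{6}$$

This is clear if $\beta_j=0$. Otherwise take any $z$ with $\pi_j(z)>g(z)$. Then $z>4w$, since $g\ge1$ on $[0,4w]$. If $z\ge y+w$, (2) gives
$$H_j(y+w)\le\Psi_j+G(y)-2w\pi_j(z).$$
If $z<y+w$, (2) and the identity $G(z-w)=2wg(z)$ give
$$H_j(y+w)\le H_j(z)\le H_j(z-w)-2w\pi_j(z)\le\Psi_j-2w\big(\pi_j(z)-g(z)\big).$$
Optimizing over $z$ proves (6).

We also have $H_j(y+w)\le\Psi_j+G(y+w)\le\Psi_j+G(y)/2$. Average this with (6) and use $\sqrt2y\ge y+w$ to obtain
$$H_j(\sqrt2y)-G(y)\le\Psi_j-w\beta_j-\tfrac w2\varphi(y/w),\qquad y\ge3w.\tag{7}$$

If $s+t=4y/3$, convexity and the inequality $2(2/3)^{3/2}>1$ yield
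$$g(s)g(t)\le C\exp\Big(-2\big(\tfrac{2y}{3w}-1\big)_+^{3/2}\Big)\le C\varphi(y/w).$$
Put $\tilde\beta_j=\sum_{i\le j}2^{(i-j)/2}\beta_i\le4$. Since $\Pi_j\le4g+\tilde\beta_j$, the middle term of (3) is at most $C_1(\varphi(y/w)+\tilde\beta_j)$, with $C_1$ independent of $w$. Take $w=4C_1+1$. Then (3) and (7) give
$$\Psi_{j+1}\le\Psi_j-w\beta_j+C_1\tilde\beta_j+C\epsilon_j .$$
Sum over $j\le m$, where $m\le J$ is finite. As $\Psi_{m+1}\ge0$ and $\sum_{j\le m}\tilde\beta_j\le4\sum_{j\le m}\beta_j$, we get $\sum_{j\le m}\beta_j\le C$. ∎

**Proposition 3.** *In the normalized setting, let $\delta>0$. There are a constant $A_\delta$ and numbers $\gamma_j\ge0$, with $\sum_j\gamma_j\le C_\delta$, such that for $A\ge A_\delta$ and any disjoint intervals $I_1,\dots,I_k$ of length $2^j$,*
$$\mathbb P\Big(\frac1k\sum_{l=1}^k\big(2^{-j/2}D(I_l)-A\big)_+>\delta\Big)\le2e^{-2k}+\gamma_j .$$

**Proof.** Number the intervals from left to right. Let $U_l=2^{-j/2}D(I_l)$ and $z_j=\inf\{z\ge0:g(z)\le\beta_j\}\le\infty$. Then $\mathbb E(U_l-z_j)_+\le2\beta_j$. Hence $k^{-1}\sum_l(U_l-z_j)_+$ exceeds $\delta$ with probability at most $2\beta_j/\delta$.

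Moreover, $\mathbb E(U_l\wedge z_j-y)_+\le2g(y)$ for every $y\ge0$. Put $\xi_l=(U_l\wedge z_j-A)_+$ and $\theta=3/\delta$. For $A$ large,
$$\mathbb Ee^{\theta\xi_l}\le1+2\theta g(A)+2\theta^2\int_0^\infty e^{\theta u}g(A+u)\,du\le e .$$
A sum of at most $k$ independent copies of $\xi_1/k$ therefore exceeds $\delta$ with probability at most $e^{-2k}$. Apply Lemma 1(b) to the $\xi_l/k$, separately for odd and even $l$, with $\Delta\le2^j\kappa(2^j)$. This gives the assertion with $7\delta$ in place of $\delta$, which suffices. ∎

Take $\delta=1$ and $C_0=A_1+1$. By subadditivity, for $k=2^m$ and $j\ge m$,
$$\mathbb P(M_j>C_0\sqrt k)\le2e^{-2k}+\gamma_{j-m}.\tag{8}$$
We deduce an inequality of Fuk–Nagaev type [10] in which the polynomial term is counted only once for all scales.

**Proposition 4.** *For every finite interval of integers $\mathcal J\subset[0,J]$ and every $y>0$,*
$$\sum_{j\in\mathcal J}\mathbb P(M_j>y)\le C|\mathcal J|\,e^{-cy^2/V}+CV/y^2 .$$

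**Proof.** Normalize, and call the left side $N(y)$. Only large $y$ need be considered. Use (8) with $k\asymp y^2$, and Chebyshev's inequality for the indices $j<\log_2k$. This gives
$$N(y)\le2|\mathcal J|e^{-cy^2}+C.\tag{9}$$

If $s+t=4y/3$, either one of $s,t$ is at least $6y/5$, or both exceed $y/8$. So (2) and (3) imply
$$\tfrac25y\,\pi_j(6y/5)\le H_j(y)-H_{j+1}(y)+C\Pi_j(6y/5)+C\Pi_j(y/8)^2+C\epsilon_j .$$
By the Cauchy–Schwarz inequality, $\Pi_j(z)^2\le4\sum_{i\le j}2^{(i-j)/2}\mathbb P(M_i>z)$. Now sum over $j\in\mathcal J$. The indices $i<\min\mathcal J$ contribute a bounded amount, so
$$\big(\tfrac25y-C\big)\sum_{j\in\mathcal J}\pi_j(6y/5)\le C+CN(y/8).$$
For large $y$, Markov's inequality gives $N(2y)\le Cy^{-2}(1+N(y/8))$. It remains to insert (9). ∎

The last lemma reduces other dependence conditions to (1).

**Lemma 3.** *Let $|\xi_t|,|\bar\xi_t|\le W_t$ and $|\xi_t-\bar\xi_t|\le(W_t-T)_+$, where the $W_t$ are identically distributed and square integrable. Let $F,G$ be functions of $(\xi_t)$ with $L(F),L(G)\le1$, and let $\bar F,\bar G$ be the same functions of $(\bar\xi_t)$. Then*
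$$|\mathrm{Cov}(F,G)-\mathrm{Cov}(\bar F,\bar G)|\le4\,\mathbb E\big[W_0(W_0-T)_+\big].$$

**Proof.** We may assume that both functions vanish at the origin. The difference equals $\mathrm{Cov}(F-\bar F,G)+\mathrm{Cov}(\bar F,G-\bar G)$. In the first term use $|F-\bar F|\le\sum L_t(W_t-T)_+$ and $|G|\le\sum L'_tW_t$, and treat the second likewise. By the rearrangement inequality, both $\mathbb E[W_t(W_u-T)_+]$ and $\mathbb EW_t\,\mathbb E(W_u-T)_+$ are at most $\mathbb E[W_0(W_0-T)_+]$. ∎

## 3. Partial sums

From now on constants may depend on the process.

**Theorem 1.** *Let $\kappa(r)\downarrow0$ and $V_n=1+\sum_{r\le n}\kappa(r)$. Let $b_n/\sqrt n$ be positive and nondecreasing. Assume that*
$$\sum_n\frac{n\kappa(n)}{b_n^2}<\infty\qquad\text{and}\qquad\sum_n\frac1n\exp\Big(-\frac{\delta b_n^2}{nV_n}\Big)<\infty\ \text{ for all }\delta>0.\tag{10}$$
*Then $S_n/b_n\to0$ a.s. for every centered stationary square integrable sequence satisfying (1).*

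*Conversely, suppose in addition that $b_n/n^\beta$ is nonincreasing for some $\beta<1$. If $S_n/b_n\to0$ a.s. for every such sequence, then (10) holds.*

The second series has the form of Prokhorov's criterion [17] for independent summands.

**Proof.** Put $y_j=2^{-j/2}b_{2^j}$, $W_j=V_{2^j}$ and $\kappa_j=\kappa(2^j)$. Since $W_{j+1}\le2W_j$, condition (10) is equivalent to
$$\sum_j2^j\kappa_j/y_j^2<\infty,\qquad\sum_je^{-\delta y_j^2/W_j}<\infty\ \text{ for all }\delta>0.\tag{11}$$

*Sufficiency.* By (11), $y_j\to\infty$. The sets
$$\mathcal J_{m,l}=\{j:\ 2^m\le y_j<2^{m+1},\ 2^l\le W_j<2^{l+1}\}$$
are finite intervals. Proposition 4, with $V\asymp2^l$, gives
$$\sum_{j\in\mathcal J_{m,l}}\mathbb P(M_{j+1}>\delta y_j)\le C\sum_{j\in\mathcal J_{m,l}}e^{-c\delta^2y_j^2/W_j}+C\delta^{-2}2^l4^{-m}.$$
The sum of $2^l4^{-m}$ over the nonempty sets is at most
$$2\sum_{m:\,2^{m+1}>y_0}4^{-m}\Big(1+\sum_{n:\,b_n^2/n<4^{m+1}}\kappa(n)\Big)\le C+C\sum_n\frac{n\kappa(n)}{b_n^2}.$$
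Hence $M_{j+1}/y_j\to0$ a.s. Finally, $|S_n|/b_n\le\sqrt2M_{j+1}/y_j$ for $2^j\le n\le2^{j+1}$.

*Necessity.* Consider
$$X_t=\sum_{i\ge0}\ \sum_{u=0}^{2^i-1}\varepsilon_{i,t-u},\tag{12}$$
where the $\varepsilon_{i,t}$ are independent and symmetric, with a law depending only on $i$. Put $v_i=2^{-i}(\kappa_i-\kappa_{i+1})$. Suppose that $\varepsilon_{0,0}$ has finite variance and $\mathrm{Var}\,\varepsilon_{i,0}\le v_i$ for $i\ge1$. Then $(X_t)$ is associated, and for $r\ge1$,
$$\mathrm{Cov}(X_0,X_r)\le\sum_{2^i>r}2^iv_i\le\kappa(r).$$
Associated variables satisfy $|\mathrm{Cov}(F,G)|\le\sum_{t,u}L_tL'_u\mathrm{Cov}(X_t,X_u)$, see [3]. So (1) holds.

Fix $m\le\infty$. The variables
$$\Gamma_j=\sum_{i\le j\wedge m}2^i\sum_{2^j<t\le2^{j+1}}\varepsilon_{i,t}$$
are built from disjoint families of innovations, and $\Gamma_j$ is the contribution of its family to $S_{2^{j+2}}$. Multiply each family by an independent random sign, which does not change the law. Given everything except these signs, $|S_{2^{j+2}}|\ge|\Gamma_j|$ has probability at least $1/2$. Apply the reverse Fatou lemma conditionally, along a subsequence realizing the upper limit on the right below. For any $c_n>0$ we get
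$$\mathbb P\Big(\limsup_n\frac{|S_n|}{c_n}\ge\limsup_j\frac{|\Gamma_j|}{c_{2^{j+2}}}\Big)\ge\frac12.\tag{13}$$
Take $m=\infty$ and note that $b_{4n}\le4b_n$. If $S_n/b_n\to0$ a.s., then (13) and the second Borel–Cantelli lemma give
$$\sum_j\mathbb P(|\Gamma_j|\ge\delta b_{2^j})<\infty\quad\text{for all }\delta>0.\tag{14}$$

First let $\varepsilon_{j,t}=\pm a_j$ with total probability $p_j$, and $0$ otherwise, where $a_j=2^{-j}b_{2^j}$ and $p_j=\min(2^{-j},v_j/a_j^2)$. By symmetry,
$$\mathbb P(|\Gamma_j|\ge b_{2^j})\ge\tfrac12\big(1-(1-p_j)^{2^j}\big)\ge c2^jp_j .$$
So (14) gives $\sum_j(\kappa_j-\kappa_{j+1})2^j/y_j^2<\infty$. Since $\beta<1$, we have $\sum_{i\le j}2^i/y_i^2\le C2^j/y_j^2$. Interchanging the summations yields the first part of (11).

Next take Gaussian innovations, with variance $1+v_0$ for $i=0$ and $v_i$ for $i\ge1$. Then $\mathrm{Var}\,\Gamma_j=2^jU_j$, where
$$U_j=1+\sum_{i\le j}2^i(\kappa_i-\kappa_{i+1})\ge W_j/2-2^j\kappa_j .$$
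By (14), $\sum_je^{-\delta y_j^2/U_j}<\infty$ for all $\delta>0$. This handles the terms of the second series in (11) for which $U_j\ge W_j/4$. For the others, $W_j\le2^{j+2}\kappa_j$. Hence $e^{-\delta y_j^2/W_j}\le2^{j+2}\kappa_j/(\delta y_j^2)$, which is summable. ∎

**Example 1** (long range dependence). For $\kappa(r)=1/r$, the normalization $b_n=\sqrt{n\ln n}\,(\ln\ln n)^\varepsilon$ is valid for the whole class exactly when $\varepsilon>1/2$. For $\kappa(r)=r^{a-2}$ with $1<a<2$, the same is true of $b_n=n^{a/2}\ln^\varepsilon n$. In this range, therefore, the logarithmic exponent in Theorem 4(2) of [6] cannot be lowered.

For summable coefficients we also obtain the constant.

**Theorem 2.** *Let $(X_t)$ be centered, stationary and $\kappa$-weakly dependent, with*
$$\mathbb EX_0^2<\infty\qquad\text{and}\qquad\sum_r\kappa(r)<\infty .$$
*Put $\sigma^2=\sum_{t\in\mathbb Z}\mathbb EX_0X_t$. On an extension of the probability space there are independent standard normal variables $Z_i$ such that*
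$$S_n-\sigma\sum_{i\le n}Z_i=o(\sqrt{n\ln\ln n})\quad a.s.$$
*In particular, $\limsup_n\pm S_n/\sqrt{2n\ln\ln n}=\sigma$ a.s.*

**Proof.** Take $J=\infty$ and normalize.

*Step 1: the central limit theorem.* The covariances are summable, so $\mathbb ES_n^2/n\to\sigma^2$. Letting $y\to\infty$ and then $i\to\infty$ in (5) shows that $(M_j^2)$ is uniformly integrable. Hence so is $(S_n^2/n)$.

Fix $k$ and $\delta\in(0,1)$, and put $\ell=\lfloor n/k\rfloor$. From each of $k$ consecutive intervals of length $\ell$, delete the last $\lceil\delta\ell\rceil$ points. This changes $S_n/\sqrt n$, and also the corresponding sum of independent blocks, by $O(\sqrt\delta)+o(1)$ in $L^2$. Apply Lemma 1(a), use $r\kappa(r)\to0$, and let $\delta\to0$. We obtain
$$\mathbb Ee^{itS_n/\sqrt n}-\big(\mathbb Ee^{itS_\ell/\sqrt n}\big)^k\to0 .$$
By uniform integrability, $\limsup_n|\mathbb Ee^{itS_\ell/\sqrt n}-1+t^2\sigma^2/(2k)|=o(1/k)$. Letting $k\to\infty$ gives $S_n/\sqrt n\Rightarrow N(0,\sigma^2)$.

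*Step 2: one block.* Let $k=k_N$ be the least power of two with $k\ge1\vee\ln N$. Put $j=j(N)=N-\log_2k$ and
$$x_N=\sqrt{k2^N}=k2^{j/2}.$$
The map $N\mapsto j(N)$ takes each value at most twice. By (8),
$$\sum_N\mathbb P\big(D([1,2^N])>C_0x_N\big)<\infty.\tag{15}$$
We claim that for each $\delta>0$ there are couplings of $S_{2^N}$ with a standard normal $Z$ such that
$$p_N(\delta):=\mathbb P\big(|S_{2^N}-\sigma2^{N/2}Z|>\delta x_N\big)\quad\text{is summable in }N.\tag{16}$$

Choose an integer $s$ and $A\ge A_\delta$ so large that $C_02^{-s/2}\le\delta$ and
$$\mathbb E\exp\Big(\frac3\delta\Big|\big[\sigma\sqrt{1-2^{-s}}\,Z\big]_A-\sigma Z\Big|\Big)<e .$$
For large $N$, cut $[1,2^N]$ into $k$ intervals of length $2^j$. Remove the last $2^{j-s}$ points from each, leaving $I'_1,\dots,I'_k$. Put
$$\xi_l=\big[2^{-j/2}S(I'_l)\big]_A,\qquad T=k^{-1}\sum_l\xi_l .$$
Proposition 3 at scale $j$ controls the truncation. At scale $j-s$, with parameter 1, it controls the removed points. Thus $|S_{2^N}/x_N-T|\le2\delta$ outside events of summable probability. By Lemma 1(c), $T$ can be coupled within $2\delta$ of the average $T^*$ of independent copies $\xi^*_l$, except with the summable probability $C_{\delta,A}2^j\kappa(2^{j-s})$.

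Realize the $\xi_l^*$ as quantile transforms of independent standard normal variables $Z'_l$. By Step 1 and dominated convergence, $\mathbb E\exp(3|\xi_l^*-\sigma Z_l'|/\delta)\le e$ for large $N$. Hence
$$\mathbb P\Big(\Big|T^*-\frac\sigma k\sum_lZ'_l\Big|>\delta\Big)\le e^{-2k}\le N^{-2}.$$
The variable $x_Nk^{-1}\sum_lZ_l'$ has law $N(0,2^N)$. Gluing the couplings gives (16) with $5\delta$ in place of $\delta$, which suffices.

*Step 3: all blocks together.* We use blocks and gaps, as in Berkes and Philipp [2]. Enlarge $C_0$ so that (15) also holds for an independent $N(0,\sigma^2)$ sequence, and let $q_N$ be the sum of the two probabilities. For each integer $R\ge1$, the quantity
$$u_N(R)=R\big(p_N(1/R)+q_N+q_{N-R}\big)+R^52^N\kappa(2^{N-R})$$
is summable over $N\ge R$. We can therefore choose nondecreasing integers $1\le R_N\le N$, tending to infinity, with $\sum_Nu_N(R_N)<\infty$.

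Divide the positive integers into successive stages $N=1,2,\dots$. Stage $N$ consists of $R_N$ blocks of length $2^N$, each preceded by a gap of length $2^{N-R_N}$. Let $T_1,T_2,\dots$ be the successive block sums. For a block of stage $N$, put $d_N=x_N/R_N$ and
$$\hat T_m=d_N\big\lfloor[T_m]_{C_0x_N}/d_N+\omega_m\big\rfloor ,$$
where the $\omega_m$ are independent, uniform on $[0,1]$, and independent of $X=(X_t)$. The variable $\hat T_m$ takes at most $CR_N$ values.

If $|\phi|\le1$, then $z\mapsto\mathbb E\phi(\lfloor z+\omega_1\rfloor)$ is the linear interpolation of $\phi$, and so is 2-Lipschitz. Hence, for any function $\phi$ bounded by 1 and any value $v$, the variables
$$F=\mathbb E\big(\phi(\hat T_1,\dots,\hat T_{m-1})\mid X\big),\qquad G=\mathbb P(\hat T_m=v\mid X)$$
satisfy
$$L(F)\le\sum_{i\le N}2R_i2^i/d_i\le CR_N^22^{N/2},\qquad L(G)\le2R_N2^{N/2}.$$
They are $2^{N-R_N}$-separated. By conditional independence and (1),
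$$\big|\mathrm{Cov}\big(\phi(\hat T_1,\dots,\hat T_{m-1}),\mathbb 1_{\{\hat T_m=v\}}\big)\big|\le CR_N^32^N\kappa(2^{N-R_N}).$$

Let $\rho_m$ be the total variation distance between the joint law of $((\hat T_i)_{i<m},\hat T_m)$ and the product of its two marginals. Maximizing over $\phi$ for each $v$ and summing over $v$ gives $\rho_m\le CR_N^42^N\kappa(2^{N-R_N})$. Thus $\sum_m\rho_m<\infty$.

Berbee's lemma [1] provides independent variables $\hat T^*_m$, distributed as the $\hat T_m$, with $\mathbb P(\hat T_m^*\ne\hat T_m)\le\rho_m$. Using (16) independently for each $m$, we get independent $G_m\sim N(0,2^N)$ with
$$\mathbb P(|\hat T_m^*-\sigma G_m|>2d_N)\le p_N(1/R_N)+q_N .$$
Construct an independent standard normal sequence $(Z_i)$ whose block sums are the $G_m$.

By the Borel–Cantelli lemma, almost surely the following hold at every late stage $N$:

- $|T_m-\sigma G_m|\le3d_N$ for each block;
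- for both $(X_i)$ and $(\sigma Z_i)$, the value of $D$ is at most $C_0x_N$ on each block and at most $C_02^{-R_N/2}x_N$ on each gap.

For $n$ in stage $N$, it follows that
$$S_n-\sigma\sum_{i\le n}Z_i=O\Big(\sum_{i\le N}x_i\Big)=O(x_N).$$
Since $n\ge R_{N-1}2^{N-1}$, we have $x_N=o(\sqrt{n\ln\ln n})$. ∎

**Example 2** (sharpness). The second moment is necessary already for independent variables [19]. To see that summability is needed, consider a square integrable process (12) in which each level $i$ has bounded or Gaussian innovations. Suppose that
$$\sigma_m^2:=\sum_{i\le m}4^i\,\mathrm{Var}\,\varepsilon_{i,0}\to\infty.\tag{17}$$
For fixed large $m$, Cramér's moderate deviation estimate gives $\mathbb P(|\Gamma_j|>\sigma_m\sqrt{2^j\ln j})=j^{-1/2+o(1)}$. These independent events thus occur infinitely often. By (13) and ergodicity,
$$\limsup_n|S_n|/\sqrt{n\ln\ln n}=\infty\quad\text{a.s.}\tag{18}$$
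The Gaussian process in the proof of Theorem 1 satisfies (17) whenever $\sum\kappa(r)=\infty$. So Theorem 2 fails for *every* nonsummable sequence of coefficients.

### 3.1. Strong mixing case

Let $\alpha(r)$ be the strong mixing coefficients of a centered stationary square integrable sequence. Let $Q$ be the generalized inverse of $t\mapsto\mathbb P(|X_0|>t)$. Apply Lemma 3 with $\xi_t=X_t$, $\bar\xi_t=[X_t]_T$ and $W_t=|X_t|$. Since $|\mathrm{Cov}(\bar F,\bar G)|\le4T^2\alpha(r)$, the choice $T=Q(\alpha(r))$ gives (1) with
$$\kappa(r)=8\int_0^{\alpha(r)}Q^2(u)\,du .$$
Theorem 2 therefore recovers Rio's strong invariance principle [18] under his condition $\sum_r\int_0^{\alpha(r)}Q^2<\infty$.

### 3.2. Non causal weak dependence

**Corollary 1.** *Let $(X_t)$ be centered, stationary and $\lambda$-weakly dependent, with $\mathbb E|X_0|^b<\infty$ for some $b>2$. Then (1) holds with $\kappa(r)=C\lambda(r)^{(b-2)/(b-1)}$. In particular, the conclusions of Theorem 2 hold if*
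$$\sum_r\lambda(r)^{\frac{b-2}{b-1}}<\infty .$$
*For every $b>2$ there is such a sequence, even an $\eta$-weakly dependent one, with coefficients $O(r^{-(b-1)/(b-2)})$ and satisfying (18).*

**Proof.** With the truncation of Section 3.1, Lemma 3 gives (1) with coefficient $(2T+1)\lambda(r)+4T^{2-b}\mathbb E|X_0|^b$. Choose $T=\lambda(r)^{-1/(b-1)}$.

For the example, take (12) with $\varepsilon_{0,t}=0$. For $i\ge1$, let $\varepsilon_{i,t}=\pm a_i$ with total probability $p_i$, and $0$ otherwise, where
$$a_i=2^{i/(b-2)}/i,\qquad4^ia_i^2p_i=1/i .$$
Then (17) holds. Both $\sum2^ip_ia_i^2$ and $\sum2^ip_ia_i^b=\sum i^{1-b}$ converge, so $\mathbb E|X_0|^b<\infty$ by Rosenthal's inequality.

Let $F,G$ be $r$-separated, with $|F|\le1$. Deleting the levels with $2^i>r$ from the arguments of $G$ makes it independent of $F$. Hence
$$|\mathrm{Cov}(F,G)|\le2L(G)\sum_{2^i>r}2^ip_ia_i\le CL(G)\,r^{-(b-1)/(b-2)}.\qquad∎$$

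## 4. Functional estimation

### 4.1. Nadaraya–Watson estimator

Let $(X_i,Y_i)$ be stationary with values in $\mathbb R^d\times\mathbb R$, and let $X_0$ have density $f$. Fix $x\in\mathbb R^d$ and $h_n=n^{-a}$ with $0<a<1/d$. Put $K_h(u)=K((u-x)/h)$ and
$$\hat g_n=\frac1{nh_n^d}\sum_{i\le n}Y_iK_{h_n}(X_i).$$
Let $\hat f_n$ be the same statistic with $Y_i\equiv1$, and let $\hat r_n=\hat g_n/\hat f_n$. Write $g_s(u)=\mathbb E(|Y_0|^s\mid X_0=u)f(u)$. We assume the following.

- **(A1)** $K$ is Lipschitz, has compact support, and $\int K=1$.
- **(A2)** For some $s>2$, the functions $f$ and $g_s$ are bounded near $x$, and $g_2$ is continuous at $x$. The pairs $(X_0,X_i)$, $i\ge1$, have densities that are uniformly bounded near $(x,x)$.
- **(A3)** The sequence $(X_i,Y_i)$ is $\lambda$-weakly dependent with $\lambda(i)=O(i^{-\lambda})$ for some $\lambda>\frac{2(d+1)}d\frac s{s-2}$, or strongly mixing with $\alpha(i)=O(i^{-\alpha})$ for some $\alpha>\frac{2s}{s-2}$.

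**Theorem 3.** *Under (A1)–(A3), almost surely,*
$$\limsup_n\pm\sqrt{\frac{nh_n^d}{2\ln\ln n}}\,\big(\hat g_n-\mathbb E\hat g_n\big)=v,\qquad\text{where }v=\Big(g_2(x)\int K^2\Big)^{1/2}.$$

For independent data, laws of this kind are due to Hall [11] and Härdle [12]. Recursive estimators for dependent data are treated in [14].

**Application.** Let $r(u)=\mathbb E(Y_0\mid X_0=u)$ and $g=rf$. In addition to (A1)–(A3), assume that $f$ and $g$ are continuous at $x$, that $f(x)>0$, and that $\hat f_n$ and $\hat g_n$ have bias $O(h_n^\rho)$. The last condition is the usual consequence of regularity of order $\rho$ and a kernel of matching order. For $h_n=n^{-1/(2\rho+d)}$ we obtain
$$\limsup_n\pm\frac{n^{\rho/(2\rho+d)}}{\sqrt{2\ln\ln n}}\big(\hat r_n-r(x)\big)=\Big(\frac{\mathrm{Var}(Y_0\mid X_0=x)}{f(x)}\int K^2\Big)^{1/2}\quad\text{a.s.}$$
Indeed, Theorem 3 gives $\hat f_n\to f(x)$ a.s. It also applies to $\hat g_n-r(x)\hat f_n$, which has responses $Y_i-r(x)$ and mean $O(h_n^\rho)$. Under these assumptions, the exact factor $\sqrt{\ln\ln n}$ thus replaces the factor $\ln^\varepsilon n$ of Theorem 6 in [6] and its applications.

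### 4.2. Proof of Theorem 3

Let $\mathcal F(h,\delta)$, $0<\delta\le1$, be the set of functions $\phi$ that vanish outside the ball $\mathcal B$ of center $x$ and radius $C_Kh$, and satisfy $|\phi|\le C_K\delta$ and $\mathrm{Lip}\,\phi\le C_K/h$. Choose $C_K$ so that for distinct $u,u'\in[\frac12,1]$,
$$K_{uh}\in\mathcal F(h,1),\qquad K_{uh}-K_{u'h}\in\mathcal F(h,|u-u'|).$$
Put $S_m(\phi)=\sum_{i\le m}\big(Y_i\phi(X_i)-\mathbb EY_0\phi(X_0)\big)$ and $B_n=(nh_n^d)^{1/2}$.

**Lemma 4.** *There are $c>0$ and $\mu\in(1,2]$ such that the following hold for large $n$, uniformly in $\delta$ and in $\phi\in\mathcal F(h_n,\delta)$.*

(a) *The sequence $\zeta_i=h_n^{-d/2}\big(Y_i\phi(X_i)-\mathbb EY_0\phi(X_0)\big)$ satisfies (1), with $\mathbb E\zeta_0^2\le C\delta^2$ and $\sum_i\kappa(i)\le C\delta^\mu n^{-c}$.*

(b) *For $m\le2n$, the Lévy distance between the law of $S_m(\phi)/B_n$ and $N(0,\frac mn\mathbb E\zeta_0^2)$ is at most $Cn^{-c}$.*

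**Proof.** (a) Write $h=h_n$. The variance bound follows from (A2). Apply Lemma 3, with $T\ge1$, to
$$\xi_i=\frac{Y_i\phi(X_i)}{C_K\delta},\qquad\bar\xi_i=\frac{[Y_i]_T\,\phi(X_i)}{C_K\delta},\qquad W_i=|Y_i|\mathbb 1_{\mathcal B}(X_i).$$
The truncation error is at most $Ch^dT^{2-s}$. For $i$-separated functions, $|\mathrm{Cov}(\bar F,\bar G)|\le CT^2\omega_i$, where
$$\omega_i=\min\big(h^{2d},(\delta h)^{-2}i^{-\lambda}\big)\quad\text{or}\quad\omega_i=\min(h^{2d},i^{-\alpha}).$$
The first entry comes from $|\bar\xi_t|\le T\mathbb 1_{\mathcal B}(X_t)$ and the bounded densities, and the second from (A3).

Taking $T^s=h^d/\omega_i$ shows that $(\zeta_i)$ satisfies (1) with $\kappa(i)=C\delta^2(\omega_i/h^d)^{1-2/s}$. Therefore $\sum_i\kappa(i)\le C\delta^2h^{d(1-2/s)}i_0$, where $i_0=(\delta^2h^{2d+2})^{-1/\lambda}$ or $i_0=h^{-2d/\alpha}$. By (A3), this proves (a) with $\mu=2-2/\lambda$ or $\mu=2$.

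(b) Choose $\epsilon=Cn^{-c}\le1$ bounding $\sum_i\kappa(i)$, so that $\kappa(i)\le\epsilon/i$. Split a sum of $\ell$ consecutive $\zeta_i$ into nearly equal halves $U,U'$. Deleting the first $q=\lfloor\epsilon^{2/3}\ell/2\rfloor$ terms of $U'$ changes $\mathrm{Cov}(e^{itU},e^{itU'})$ by at most $Ct^2\sqrt{\ell q}$, by the Cauchy–Schwarz inequality. With (1) this gives
$$|\mathrm{Cov}(e^{itU},e^{itU'})|\le Ct^2\big(\sqrt{\ell q}+\ell^2\kappa(q+1)\big)\le Ct^2\ell\epsilon^{1/3}.$$
Repeated bisection yields
$$\big|\mathbb Ee^{itS_m(\phi)/B_n}-(\mathbb Ee^{it\zeta_0/\sqrt n})^m\big|\le Ct^2\epsilon^{1/3}\ln n .$$
With $s'=s\wedge3$, we also have
$$n^{1-s'/2}\,\mathbb E|\zeta_0|^{s'}\le C(nh^d)^{1-s'/2}\le Cn^{-c}.\tag{19}$$
By Taylor expansion, the characteristic functions of the two laws in (b) differ by at most $C(t^2+t^4)n^{-c}$, for a smaller $c$. After convolution with $N(0,\tau^2)$, $\tau\le1$, their distribution functions differ by at most $C\tau^{-4}n^{-c}$. Take $\tau=n^{-c/8}$ and decrease $c$ again. ∎

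*Upper bound.* Put $\Sigma_n=S_n(K_{h_n})=nh_n^d(\hat g_n-\mathbb E\hat g_n)$. We first show that for $0<\theta\le1$ and large $n$,
$$\mathbb P\Big(\max_{n\le m\le(1+\theta)n}|\Sigma_m-\Sigma_n|>CB_n\sqrt{\theta\ln\ln n}\Big)\le C(\ln n)^{-2},\tag{20}$$
with $C$ independent of $\theta$.

Use the nested grids $\{n+\lfloor\theta ni2^{-l}\rfloor:0\le i\le2^l\}$ for $0\le l\le l_n$. Here $2^{l_n}\asymp(\ln n)^\nu$ and $\nu=\max(4,2/(\mu-1))$. For $m<m'$,
$$\Sigma_{m'}-\Sigma_m=(S_{m'}-S_m)(K_{h_m})+S_{m'}(K_{h_{m'}}-K_{h_m}).\tag{21}$$
Suppose that $m,m'$ are neighbours at level $l$. By Lemma 4(b), each term divided by $B_n$ is within Lévy distance $Cn^{-c}$ of a centered normal law with variance at most $C\theta2^{-l}$. So (21) exceeds $CB_n\sqrt{\theta2^{-l}\ln\ln n}$ in modulus with probability at most $C(\ln n)^{-\nu-2}$. A union bound and summation over $l$ prove (20) for $m$ in the finest grid.

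The cells of that grid have length at most $\Delta n$, where $\Delta=2^{1-l_n}$. Use (21) again, with $m$ the left endpoint of a cell and $m'$ anywhere in it.

For the first term, take $2^j\in[\Delta n,2\Delta n)$ and $y=(n2^{-j})^{1/2}$. By (5) with $i=0$, Lemma 4(a) and (19), its maximum modulus over the cell exceeds $2B_n$ with probability at most
$$y^{-2}H_j(y)\le C\Delta(n^{-c}+\Delta^{1/2}).$$
The sum over all cells is $O(\Delta^{1/2})$.

For the second term, consider the continuous process $\Lambda_u=(S_m(K_{uh_n})/B_n)_{m\le2n}$, $u\in[\frac12,1]$, with the maximum norm. Proposition 1 and Lemma 4(a) give $\mathbb E\|\Lambda_u-\Lambda_{u'}\|^2\le C|u-u'|^\mu$. The largest increment between dyadic neighbours of level $l$ thus has $L^2$ norm at most $C2^{-l(\mu-1)/2}$. By chaining,
$$\mathbb P\Big(\sup_{|u-u'|\le\Delta}\|\Lambda_u-\Lambda_{u'}\|>1\Big)\le C\Delta^{\mu-1}.$$
The choice of $\nu$ now gives (20).

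By (A2), $h^{-d}\mathrm{Var}(Y_0K_h(X_0))\to v^2$. Let $n_k=\lfloor(1+\theta/2)^k\rfloor$. Lemma 4(b) and the Borel–Cantelli lemma show that $|\Sigma_{n_k}|\le(v+\theta)B_{n_k}\sqrt{2\ln\ln n_k}$ for all large $k$, a.s. Combine this with (20) and let $\theta\to0$.

*Lower bound.* We may assume $v>0$. Fix an integer $Q\ge3$ and now let $n_k=Q^k$, with $k$ large. Put
$$A_k=\frac{(S_{n_k}-S_{2n_{k-1}})(K_{h_{n_k}})}{B_{n_k}},\qquad\chi_k=1\wedge\Big(A_k-(1-2/Q)v\sqrt{2\ln k}\Big)_+ .$$
By Lemma 4(b), $\mathbb E\chi_k\ge k^{-(1-2/Q)+o(1)}$, so $\sum\mathbb E\chi_k=\infty$.

For $l<k$, the variables $\chi_l$ and $\chi_k$ depend on observations at distance at least $n_{k-1}$. We claim that $|\mathrm{Cov}(\chi_l,\chi_k)|\le C_Qn_k^{-c}$. This is immediate under strong mixing. Under $\lambda$-dependence, truncate the $Y_i$ at $T=n_k^{1/s}$, keeping the centering constants. Each of $\chi_l,\chi_k$ changes with probability at most $Ch_{n_k}^d$. The truncated versions have
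$$L\le CT\big(n_kh_{n_k}^{-d-2}\big)^{1/2}\le Cn_k^{1+1/d+1/s}.$$
Since $\lambda>2+2/d+2/s$, the claim follows.

Thus $\mathrm{Var}\sum_{k\le N}\chi_k\le\sum_{k\le N}\mathbb E\chi_k+C_Q$, and Chebyshev's inequality gives $\sum\chi_k=\infty$ a.s. Hence $A_k>(1-2/Q)v\sqrt{2\ln k}$ infinitely often.

By Lemma 4(b) and the Borel–Cantelli lemma, the omitted part satisfies
$$|S_{2n_{k-1}}(K_{h_{n_k}})|\le2vQ^{-1/2}B_{n_k}\sqrt{2\ln k}$$
for all large $k$, a.s. Since $\ln\ln n_k\sim\ln k$, letting $Q\to\infty$ proves the lower bound. Replacing $Y_i$ by $-Y_i$ gives the other sign. ∎
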